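\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Explicit Almost-Linear-Time Codes with Optimal Key Rate\\ for the Binary Adversarial Wiretap Channel of Type II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary adversarial wiretap channel (AWTC) of type II, an adversary reads a fraction $r$ and flips a fraction $p$ of the $n$ codeword bits. Ruzomberka, Nikbakht, Brinton, Love and Poor achieved the semantic-secrecy rate $1-H_2(p)-r$ with a random code drawn from a seed of $O(n^2)$ bits. We remove the seed, provide a fast decoder, and raise the rate to the known upper bound $C^*(p,r)$. This holds whenever $r<(1-2p)^2$, which is the whole range in which $C^*(p,r)$ is positive. For every fixed rate below $C^*(p,r)$ and all fixed $\epsilon,\tau>0$, our codes are built in deterministic polynomial time, are encoded and decoded in time $O(n^{1+\tau})$, and use $(r+\epsilon)n$ private random bits at the encoder. Their error probability and leakage are $2^{-\Omega(n)}$, even if the adversary reads adaptively. We also show that a key rate of $r$ is necessary to approach capacity. The main tool is a short certificate with which the sender proves that she knows a noisy copy of the received word, and which an adversary who knows fewer than a $(1-2p)^2$ fraction of its bits cannot forge.
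\end{abstract}

\section{Introduction}

Alice sends a message to Bob as a string of $n$ bits. On the way, a computationally unbounded adversary reads $rn$ of the bits and then flips up to $pn$ of them, both at positions of its choice. This is the binary adversarial wiretap channel of type II, or $(p,r)$-AWTC II \cite{OW,WS}. Alice and Bob share no secret, and their code has two tasks:
\begin{enumerate}
\item (\textit{Reliability}) Bob recovers the message, whatever the adversary does.
\item (\textit{Secrecy}) The bits that are read reveal almost nothing about the message, whatever its distribution.
\end{enumerate}

The largest rate at which both tasks can be met is the semantic secrecy (SS) capacity $C(p,r)$. The published bounds \cite{Wang,OU} are
\begin{equation}\label{eq:bounds}
\max\{1-H_2(p)-r,0\}\le C(p,r)\le C^*(p,r)\triangleq\max_{\theta\in[0,1]}\big[\phi((1-2p)\theta)-r\phi(\theta)\big],
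\end{equation}
where $H_2$ is the binary entropy function and $\phi(\theta)\triangleq1-H_2(\frac{1-\theta}{2})$. The upper bound is positive exactly when $r<(1-2p)^2$. The lower bound vanishes earlier. At $p=0.1$ and $r=0.55$, for example, it is zero while $C^*(p,r)>0.027$.

Wang \cite{Wang} proved the lower bound with a fully random code. Ruzomberka, Nikbakht, Brinton, Love and Poor \cite{Ruz,RuzJ} reached the same rate with random pseudolinear codes, which are described by $O(n^2)$ bits and whose encoder uses a private key of rate slightly above $r$. Their result is existential and does not come with an efficient decoder.

In this paper, we derandomize completely and close the gap in (\ref{eq:bounds}) with the same codes. For all $r<(1-2p)^2$, we construct explicit codes of any fixed rate below $C^*(p,r)$ that are encoded and decoded in time $O(n^{1+\tau})$, for any fixed $\tau>0$. They withstand adaptive reading, and their error probability is exponentially small. The gain in rate costs no extra private randomness: any key rate above $r$ suffices. Conversely, no smaller key rate allows a code to approach capacity.

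Our starting point is the architecture of Guruswami and Smith \cite{GS}. Most of the codeword is a \textit{payload}, produced by a code with a short key, and this key is hidden in a few \textit{control} blocks. The difficulty is that an adversary who can read can also write a consistent set of forged control blocks, so Bob obtains only a list of keys. To single out her key, Alice attaches to it a short \textit{certificate} that she knows the payload. She knows a string whose correlation with the received word is about $1-2p$, whereas a forger knows a fraction $r$ of its bits. Our certificates give Alice a score of about $(1-2p)^2$ and a forger a score of at most about $r$. They therefore work exactly as far as the capacity is positive.

\section{Preliminaries, Results \& Related Work}

\subsection{Notation}

Logarithms are binary, sequences are bold, and $|\bm e|$ is the Hamming weight of $\bm e$. For $\bm x,\bm y\in\bits^b$, let $\cor(\bm x,\bm y)\triangleq1-2d_H(\bm x,\bm y)/b$. A \textit{subcube} is a set of strings obtained by fixing some coordinates. We write $t_+=\max\{t,0\}$ and $a\triangleq1-2p$. We will use the expansion
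\begin{equation}\label{eq:series}
\phi(\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)\ln2}.
\end{equation}
An event holds \textit{w.h.p.} if its probability is $1-2^{-\Omega(n)}$. Two distributions are \textit{close} if their total variation distance is $2^{-\Omega(n)}$. The implied constants never depend on the message or on the adversary. We omit harmless floor signs.

\subsection{Setup}

\textit{Code:} An $[n,Rn,R'n]$ code $\mathcal C_n$ maps a message $M\in\bits^{Rn}$ and an independent uniform key $W\in\bits^{R'n}$ to a codeword $\bm X\in\bits^n$. The key is known only to Alice, and it is all the randomness that she uses. Bob's decoder is deterministic. A family of codes is \textit{explicit} if a deterministic algorithm outputs a description of $\mathcal C_n$ in time polynomial in $n$. Running times are measured given this description.

\textit{The AWTC II:} The adversary reads a set $\cS$ of at most $rn$ positions of $\bm X$. It may be \textit{adaptive}, choosing each position after seeing the earlier bits. The non-adaptive adversary of \cite{Wang,Ruz} is a special case. Its \textit{view} $\bm Z$ consists of its coins, the positions and the bits read. From $\bm Z$ it computes $\bm e$ with $|\bm e|\le pn$, and Bob receives $\bm Y=\bm X+\bm e$.

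\textit{Secrecy:} The semantic leakage $\mathrm{Sem}(\mathcal C_n)$ is the maximum of $I(M;\bm Z)$ over all message distributions and all adversaries \cite{BTV}. A family is \textit{semantically-secret} if $\mathrm{Sem}(\mathcal C_n)=2^{-\Omega(n)}$.

\textit{Reliability:} $P^{\max}_{\mathrm{error}}(\mathcal C_n)$ is the maximum, over all messages and all adversaries, of the probability that Bob decodes incorrectly. Here the adversary may know the message. A family is \textit{reliable} if this probability tends to $0$.

\textit{SS Capacity:} $C(p,r)$ is the supremum of the rates $R$ of reliable and semantically-secret families.

\subsection{Results}

We begin with a converse that accounts for the key rate.

\begin{theorem}\label{thm:converse}
Let $p\in[0,1/2]$ and $r\in(0,1]$. If a family of $[n,Rn,R'n]$ codes is reliable and semantically-secret against non-adaptive adversaries, then
$$R\le C^*(p,r)\cdot\min\{1,R'/r\}.$$
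\end{theorem}

The bound $R\le C^*(p,r)$ is that of (\ref{eq:bounds}). The factor $R'/r$ shows that a key rate below $r$ forces a loss in message rate. Our main result is that the corner point $(R,R')=(C^*(p,r),r)$ is approached by explicit and fast codes.

\begin{theorem}\label{thm:main}
Let $p\in[0,1/2]$ and $r\in[0,1]$ satisfy $r<(1-2p)^2$. Fix $0<R<C^*(p,r)$, $R'>r$ and $\tau>0$. There is an explicit family of $[n,Rn,R'n]$ codes, defined for all large $n$, such that
\begin{enumerate}
\item $\mathrm{Sem}(\mathcal C_n)=2^{-\Omega(n)}$ and $P^{\max}_{\mathrm{error}}(\mathcal C_n)=2^{-\Omega(n)}$ against adaptive adversaries;
\item encoding and decoding take time $O(n^{1+\tau})$.
\end{enumerate}
The implied constants depend on $p,r,R,R'$ and $\tau$.
\end{theorem}

In particular, $C(p,r)=C^*(p,r)$ for all $p$ and $r$, with or without adaptivity. Theorem \ref{thm:converse} is proved in Section \ref{sec:converse}. The certificates are constructed in Section \ref{sec:cert}, the other components in Section \ref{sec:comp}, and Theorem \ref{thm:main} is proved in Section \ref{sec:main}.

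\begin{remark}
The rate $C^*(p,r)$ suggests sending a noisy copy, of correlation $\theta$, of a random codeword $\bm v$. This alone can fail. Suppose that $a\theta\le r$ and $a(1+\theta)\le1$. The adversary can overwrite a random $a\theta$ fraction of the bits with another codeword $\bm v'$ and spend the rest of its flips at random. In $\pm1$ notation, $\bm Y$ then has mean $a\theta(\bm v+\bm v')$, which is symmetric in $\bm v$ and $\bm v'$. This is symmetrization in the sense of \cite{CN}, and it is what the certificates defeat.
\end{remark}

\subsection{Related Work}

\textit{Rates:} The quantity $C^*(p,r)$ is the secrecy capacity when Bob has a binary symmetric channel and the eavesdropper has an erasure channel \cite{CK,OU} or reads bits of its choice \cite{GCP}. Reliability against limited-view adversaries was established with random codes in \cite{DJL,Wang} and with pseudolinear codes in \cite{RuzF}. Adding noise at the encoder against such adversaries is discussed in \cite{RWL}. The journal version \cite{RuzJ} of \cite{Ruz} also allows erasures, which we do not treat. For memoryless wiretap channels, the trade-off between message rate and key rate is due to Watanabe and Oohama \cite{WO}; see also \cite{BK}. We follow their converse, and we borrow from them the use of a superposition code in place of fresh encoder noise.

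\textit{Code Constructions:} Efficient codes of optimal rate were known for $r=0$ \cite{GS}, for $p=0$ \cite{CDS,Chou}, and over large alphabets \cite{WS}. Lin et al.\ \cite{Lin} treat the related problem of secret sharing with binary shares, at optimal rate for non-adaptive readers. From \cite{GS} we take the split into payload and hidden control blocks, and the use of a permutation and a mask. Hiding a secret by inverting an affine extractor comes from \cite{CDS}, and our small families of inner codes use Ahlswede's elimination technique \cite{Ahl}.

\textit{Influential Coalitions:} Bourgain, Kahn and Kalai \cite{BKK} used random CNF formulas to build small sets that are not dense in any subcube with a given linear number of fixed coordinates. Our certificates are sets of a similar kind. We need in addition that a short description can select such a set which contains most noisy copies of any given string.

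\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}

\begin{lemma}\label{lem:single}
Let $X$ be a bit and $V$ a discrete random variable. Let $Y$ be $X$ flipped with probability $p$, and let $Z$ be $X$ erased with probability $1-r$, with noise independent of $(V,X)$. Then $I(V;Y)-I(V;Z)\le C^*(p,r)H(X)$.
\end{lemma}

\begin{proof}
Put $g(t)=\phi(at)-r\phi(t)$, $C^*=C^*(p,r)$, $T=\E[(-1)^X|V]$ and $\mu=\E T$. Then
$$I(V;Y)-I(V;Z)=\E g(T)-g(\mu),\qquad H(X)=1-\phi(\mu).$$
If $r\ge a^2$, then $g$ is concave by (\ref{eq:series}) and we are done. Otherwise let $\theta\in(0,1]$ maximize $g$. In the power series of $g-C^*\phi$ and of $g''$, all positive coefficients precede all negative ones. So each of these functions changes sign at most once on $(0,1)$, and only from positive to negative.

Suppose that $|\mu|\le\theta$. Since $g(\theta)=C^*\ge C^*\phi(\theta)$, we get $g(\mu)\ge C^*\phi(\mu)$. Hence $\E g(T)-g(\mu)\le C^*(1-\phi(\mu))$.

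Suppose that $|\mu|>\theta$. Then $\theta<1$, so $g'(\theta)=0$ and $g''(\theta)\le0$, and $g$ is concave on $[\theta,1]$. The function equal to $C^*$ on $[-\theta,\theta]$ and to $g$ elsewhere is thus a concave majorant of $g$. Jensen's inequality gives $\E g(T)\le g(\mu)$.
\end{proof}

\textit{Converse Attack:} Let $M$ be uniform, and let $p'=(1-\xi)p$ and $r'=(1-\xi)r$ for a small $\xi>0$. Flip each bit with probability $p'$ and read each bit with probability $r'$, all independently. W.h.p.\ both budgets are respected. So for these memoryless channels Bob's error probability is $o(1)$ and $I(M;\bm Z)=o(n)$.

\textit{Converse Analysis:} Let $U_i=(Y_1^{i-1},Z_{i+1}^n)$. By Fano's inequality, the sum identity of \cite{CK}, and Lemma \ref{lem:single} applied conditionally on $U_i$,
$$Rn-o(n)\le I(M;\bm Y)-I(M;\bm Z)=\sum_i\big[I(M;Y_i|U_i)-I(M;Z_i|U_i)\big]\le C^*(p',r')\sum_iH(X_i|U_i).$$
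The last sum is at most $n$. It also satisfies
$$r'\sum_iH(X_i|U_i)\le r'\sum_iH(X_i|Z_{i+1}^n)=I(\bm X;\bm Z)\le I(M;\bm Z)+H(W)\le R'n+o(n).$$
Letting $n\to\infty$ and then $\xi\to0$ proves the theorem.

\section{A Certificate Lemma}\label{sec:cert}

\begin{lemma}[Certificates]\label{lem:cert}
For every $\delta>0$ and all large $b$, there are a set $\mathcal J$ of all binary strings of some length at most $\delta b$, functions $f_j:\bits^b\to[0,1]$ for $j\in\mathcal J$, and a randomized map $\bm x\mapsto J(\bm x)\in\mathcal J$ that uses at most $\delta b$ random bits, such that:
\begin{enumerate}
\item[(a)] $\E f_{J(\bm x)}(\bm y)\ge\cor(\bm x,\bm y)_+^2-\delta$ for all $\bm x,\bm y\in\bits^b$.
\item[(b)] For every $j\in\mathcal J$ and every subcube with $h$ fixed coordinates, the average of $f_j$ over the subcube is at most $h/b+\delta$.
\end{enumerate}
\end{lemma}

\subsection{Overview of Proof of Lemma \ref{lem:cert}}

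A certificate lists local patterns that do \textit{not} occur in $\bm y$. Planting a pattern is cheap, but avoiding many patterns is not. Someone who knows $\bm x$ can avoid them at a cost of $o(b)$ bits, by choosing a list in which no pattern correlates with $\bm x$. Someone who knows too few bits of $\bm y$ cannot, even with $O(b)$ bits of choice. We first treat a single threshold.

\begin{lemma}\label{lem:thr}
Let $0<t<t_1\le1$ and $\delta\in(0,1)$. For all large $b$, there are $\mathcal J$ and $J(\cdot)$ as in Lemma \ref{lem:cert} and sets $\mathcal B_j\subseteq\bits^b$ such that:
\begin{enumerate}
\item[(a)] $\Prob(\bm y\in\mathcal B_{J(\bm x)})\ge1-\delta$ whenever $\cor(\bm x,\bm y)\ge\sqrt{t_1}$.
\item[(b)] Every $\mathcal B_j$ has density at most $\delta$ in every subcube with at most $tb$ fixed coordinates.
\end{enumerate}
\end{lemma}

To deduce Lemma \ref{lem:cert}, take an integer $D\ge\max\{2,3/\delta\}$. For $l=1,\dots,D-1$, apply Lemma \ref{lem:thr} with $t=l/D$, $t_1=(l+1)/D$ and parameter $1/D^2$. Concatenate the $D-1$ certificates, and let $f_j(\bm y)$ be $1/D$ times the number of their sets that contain $\bm y$. At least $D\,\cor(\bm x,\bm y)_+^2-2$ values of $l$ have $t_1\le\cor(\bm x,\bm y)_+^2$, which gives (a). At most $Dh/b$ values have $t<h/b$, which gives (b).

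\subsection{Proof of Lemma \ref{lem:thr}}

\textit{Setup:} We write bits as $\pm1$, and asymptotics refer to $b\to\infty$. Choose $t'$ and $\alpha>0$ with $t<t'<\alpha^2<t_1$. By (\ref{eq:series}), $\phi(\alpha\omega)/\phi(\omega)\to\alpha^2$ as $\omega\to0$. So there are a rational $\omega\in(0,1)$ and a constant $\gamma$ with
\begin{equation}\label{eq:window}
\phi(\omega)-\phi(\alpha\omega)<\gamma<(1-t')\phi(\omega).
\end{equation}
Let $k=(1+o(1))\gamma^{-1}\log b$ be an integer such that $(1+\omega)k/2$ is an integer.

A \textit{probe} is a uniformly random sequence $(i_l,s_l)_{l\le k}$ of elements of $[b]\times\{\pm1\}$. It \textit{hits} $\bm y$ if $\sum_ls_ly_{i_l}=\omega k$. It is \textit{near} $\bm x$ if $\sum_ls_lx_{i_l}\ge\alpha\omega k$. These events have probabilities
$$\pi=2^{-k\phi(\omega)+o(k)}\qquad\text{and}\qquad\pi'\le2^{-k\phi(\alpha\omega)},$$
which do not depend on $\bm y$ or $\bm x$. Conditioned on hitting $\bm y$, the signs $\xi_l=s_ly_{i_l}$ sum to $\omega k$, and the indices $i_l$ are i.i.d.\ uniform and independent of these signs.

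A \textit{formula} consists of $L=\lceil8/(\delta\pi)\rceil$ independent probes. Its set $\mathcal B$ consists of the strings that none of them hits. It is \textit{valid} for $\bm x$ if none of them is near $\bm x$. By (\ref{eq:window}), $L\pi'=o(b)$, so
\begin{equation}\label{eq:valid}
\Prob(\text{a formula is valid for }\bm x)=(1-\pi')^L=2^{-o(b)}.
\end{equation}

\textit{Completeness:} Let $\cor(\bm x,\bm y)\ge\sqrt{t_1}$. Condition a probe on hitting $\bm y$ and on the signs $\xi_l$. Then $\sum_ls_lx_{i_l}=\sum_l\xi_lx_{i_l}y_{i_l}$ is a sum of independent $\pm1$ terms with mean at least $\sqrt{t_1}\,\omega k$. By Hoeffding's inequality, the probe is near $\bm x$ with probability $1-o(1)$. A union bound gives
\begin{equation}\label{eq:compl}
\Prob(\bm y\notin\mathcal B\mid\text{valid for }\bm x)\le\frac{L\pi\cdot o(1)}{1-\pi'}=o(1).
\end{equation}

\textit{Soundness:} Fix a subcube $\cK$ with exactly $\lfloor tb\rfloor$ fixed coordinates. Larger subcubes are disjoint unions of these. Call a probe \textit{light} if it hits at most a fraction $w\triangleq2^{-k(1-t')\phi(\omega)}$ of $\cK$. By (\ref{eq:window}), $1/w=b^{1+\Omega(1)}$.

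Condition a probe on hitting a given $\bm y\in\cK$. With probability $1-o(1)$, its indices are distinct, $k'=(1-t+o(1))k$ of them are free coordinates of $\cK$, and the $\xi_l$ at these indices sum to $(\omega+o(1))k'$. Another point of $\cK$ is hit only if it produces the same sum on these $k'$ coordinates. This happens for a fraction at most $2^{-k'\phi(\omega+o(1))}\le w$ of $\cK$. Hence each $\bm y\in\cK$ is hit by a light probe with probability at least $\pi/2$.

Let $F_h$ be the fraction of $\cK$ that is hit by no light probe among the first $h$ probes. The decrement $D_h=F_{h-1}-F_h$ lies in $[0,w]$, and its mean given the past is at least $\pi F_{h-1}/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\E[e^{-D_h/w}\mid\text{past}]\le e^{-\pi\delta/(4w)}\qquad\text{whenever }F_{h-1}>\delta.$$
As $F_h$ is non-increasing, iterating gives $\E[e^{-(1-F_L)/w};F_L>\delta]\le e^{-L\pi\delta/(4w)}\le e^{-2/w}$. Therefore
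\begin{equation}\label{eq:sound}
\Prob(\mathcal B\text{ has density}>\delta\text{ in }\cK)\le\Prob(F_L>\delta)\le e^{-1/w}.
\end{equation}

\textit{Selection:} Let $\mathcal J$ index $2^{\lfloor\delta b\rfloor}$ independent formulas. There are at most $3^b$ subcubes, so (\ref{eq:sound}) gives (b) with probability $1-o(1)$. By (\ref{eq:valid}) and a Chernoff bound, with probability $1-o(1)$ every $\bm x$ has at least $V=4^{\lceil\log b\rceil}$ valid formulas. Let $J(\bm x)$ be uniform among the first $V$ of them. These are independent samples of a formula conditioned on validity. By (\ref{eq:compl}) and Hoeffding's inequality, (a) fails for a given pair $(\bm x,\bm y)$ with probability at most $e^{-\delta^2b^2/2}$. A union bound over the $4^b$ pairs completes the proof.

\section{Component Codes}\label{sec:comp}

\subsection{Known Constructions}

\textit{Expanders:} Take powers of the graphs of \cite{GG}. For every $\lambda>0$ this gives a power of two $d$ and, for every perfect square $N$, explicit permutations $\pi_1,\dots,\pi_d$ of $[N]$ with the following property. The operator $(Ax)_i=\frac1d\sum_jx_{\pi_j(i)}$ has norm at most $\lambda$ on the vectors of mean zero. Hence, if $x\in[0,1]^N$ has mean $\bar x$, then
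\begin{equation}\label{eq:samp}
\#\{i:|(Ax)_i-\bar x|\ge t\}\le\lambda^2N/t^2,
\end{equation}
and the same holds for $A^T$.

\textit{Fields:} For $\kappa=2\cdot3^j$, the polynomial $x^\kappa+x^{\kappa/2}+1$ is irreducible over $\mathbb F_2$. We use only these fields $\mathbb F_{2^\kappa}$. Multiplication in them takes time $\kappa\,\mathrm{polylog}\,\kappa$.

\begin{lemma}[\cite{Spi,GI}]\label{lem:spi}
For every $\Delta>0$ there is $\delta_0>0$ such that, for all large lengths, there is an explicit binary code of rate at least $1-\Delta$ that is encoded, and decoded from a fraction $\delta_0$ of errors, in linear time.
\end{lemma}

\begin{lemma}[\cite{HRW,KRRSS}]\label{lem:tensor}
For every $\tau>0$ there are $\alpha,c_0>0$ with the following property. Fix $\ell\ge2$ and a power $q\ge\ell^{c_0}$ of $4$. For all large $N$, there is an explicit $\mathbb F_q$-linear code of length $N$, with rate and relative distance at least $\alpha$, that is encoded in time $O(N^{1+\tau})$. Given $N$ lists of at most $\ell$ symbols, at most $N^{o(1)}$ codewords miss at most $\alpha N$ of the lists, and their messages can be found in deterministic time $O(N^{1+\tau})$.
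\end{lemma}

The code in Lemma \ref{lem:tensor} is a fixed tensor power of the code of \cite[Appendix A]{HRW}, padded with zeros, and the algorithm is the deterministic list recovery of tensor codes in \cite{KRRSS}. It is important for us that $\alpha$ does not depend on $\ell$. We amplify its parameters in the standard way \cite{ABNNR,GI01}.

\begin{lemma}\label{lem:outer}
For every $\tau>0$ there are $R_0\in(0,1]$ and $c_1>0$ with the following property. Fix $\ell\ge2$ and $k\ge c_1\log\ell$. For all large squares $N$, there is an explicit $\mathbb F_2$-linear code $\mathsf E:\bits^{R_0kN}\to(\bits^k)^N$ of relative distance at least $0.9$. Given $N$ lists of at most $\ell$ symbols, at most $N^{o(1)}$ messages have a codeword that agrees with at least half of the lists. Finding these messages, and encoding, take deterministic time $O(N^{1+\tau})$.
\end{lemma}

\begin{proof}
Take an expander with $\lambda=\alpha/4$, and apply Lemma \ref{lem:tensor} with list size $4\ell$ and $\log q=2\lfloor k/(2d)\rfloor$. Map a codeword $\bm c$ to the word whose $i$-th symbol is $(c_{\pi_j(i)})_{j\le d}$, padded to $k$ bits. The rate is at least $R_0=\alpha/(2d)$, and by (\ref{eq:samp}) the relative distance is at least $15/16$. Given the lists, keep for position $v$ the values that, for at least $d/4$ values of $j$, are the $j$-th entry of a member of list $\pi_j^{-1}(v)$. At most $4\ell$ values are kept. If the image of $\bm c$ agrees with half of the lists, then by (\ref{eq:samp}) for $A^T$ the value $c_v$ is kept for all but $16\lambda^2N\le\alpha N$ positions $v$. Now apply Lemma \ref{lem:tensor} and check each output.
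\end{proof}

\subsection{Three Probabilistic Tools}

A random string is \textit{$\epsilon$-biased} if $|\E(-1)^{\chi}|\le\epsilon$ for every nonzero linear function $\chi$ of its bits.

\begin{lemma}\label{lem:bias}
If an algorithm makes at most $t$ adaptive linear queries to an $\epsilon$-biased string, then its output is within total variation distance $2^t\epsilon$ of its output on a uniform string.
\end{lemma}

\begin{proof}
Fix the coins. Each of the at most $2^t$ answer sequences defines an affine subspace. Expanding its indicator in characters shows that its probability changes by at most $\epsilon$.
\end{proof}

The next lemma handles adaptivity. It is a simple instance of the coupling of random systems \cite{LM}.

\begin{lemma}[Opening]\label{lem:open}
Consider independent random strings $\bm X\in\bits^b$, each of which satisfies
\begin{equation}\label{eq:lower}
\Prob(\bm X_\cS=\bm z)\ge(1-\epsilon)2^{-|\cS|}\qquad\text{for all }|\cS|\le r_1b\text{ and all }\bm z.
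\end{equation}
\textup{Flag} each string independently with probability $\epsilon$. Call a string \textup{opened} if it is flagged, or if more than $r_1b$ of its bits have been queried, counting the current query. Adaptive queries can be answered, with exactly the right distribution, so that queries to unopened strings get fresh fair coins. In particular, the distribution of a string is consulted only once it is opened.
\end{lemma}

\begin{proof}
For $|\cS|\le r_1b$, let $\psi(\cS,\bm z)=[\Prob(\bm X_\cS=\bm z)-(1-\epsilon)2^{-|\cS|}]/\epsilon$. These are probability distributions on $\bm z$, and they are consistent under marginalization. Answer the first $\lfloor r_1b\rfloor$ queries to a string with the conditional probabilities of $\psi$ if it is flagged, and with fair coins otherwise. Answer later queries with the true conditional probabilities. Averaging over its flag, the answers from each string have probability $\Prob(\bm X_\cS=\bm z)$, and these probabilities multiply over the strings.
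\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $(F_i)$ and $(F_i')$ be two families of $[0,1]$-valued random variables on the same finite index set, with averages $\bar F$ and $\bar F'$. Let $0<x<x'$ and $\gamma>0$ be constants. Suppose that on any $\gamma n$ or fewer indices the two families are within total variation distance $2^{-\gamma n}$, and that $\Prob(\bar F'>x)\le2^{-\gamma n}$. Then $\bar F\le x'$ w.h.p.
\end{lemma}

\begin{proof}
Take an integer $t=\Omega(n)$ with $t\le\gamma n$ and $x^t\ge2^{-\gamma n}$. Expanding the power gives $\E\bar F^t\le\E\bar F'^t+2^{-\gamma n}\le3x^t$. So $\Prob(\bar F>x')\le3(x/x')^t$.
\end{proof}

\subsection{Inner Codes and the Payload Code}

From now on, fix the parameters of Theorem \ref{thm:main}. By continuity of $C^*$, we can choose $\Delta>0$ and $R_1$ such that
\begin{equation}\label{eq:params}
p_1\triangleq p+3\Delta<\tfrac12,\qquad r_1\triangleq r+3\Delta,\qquad r+5\Delta<R',\qquad\frac R{1-\Delta}<R_1<C^*(p_1,r_1).
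\end{equation}
Since $C^*(p_1,r_1)>0$, we have $r+3\Delta<(a-6\Delta)^2$. An adversary is \textit{legal} if it reads at most $(r+\Delta)n$ bits and flips at most $pn$. The extra reads are for use in the analysis.

An \textit{inner code} of length $b$ consists of a randomized encoder $u\mapsto\bm X(u)\in\bits^b$ for symbols $u\in\bits^{R_1b}$, which uses at most $(r_1+\Delta)b$ random bits, and a decoder that maps $\bm y\in\bits^b$ to a set $\cD(\bm y)$ of symbols.

\begin{lemma}\label{lem:inner}
There are $\zeta,c>0$ such that, for all large $b$, some random inner code has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-2^{-b}$, every $\bm X(u)$ satisfies (\ref{eq:lower}) with $\epsilon=2^{-cb}$.
\item[(b)] Fix $(u,\cS,\bm z,\bm e)$ with $|\cS|\le r_1b$ and $|\bm e|\le p_1b$. With probability at least $1-2^{-cb}$, the code is \textup{safe} for this tuple. This means that, conditioned on $\bm X(u)_\cS=\bm z$, with probability at least $1-2^{-cb}$ we have $\cD(\bm y')=\{u\}$ for all $\bm y'$ within distance $\zeta b$ of $\bm X(u)+\bm e$.
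\item[(c)] With probability at least $1-2^{-b}$, every subcube $\cK$ has a set $\mathcal P(\cK)$ of at most $3b$ symbols with the following property. For all but a fraction $2^{-cb}$ of $\bm y\in\cK$, we have $\cD(\bm y')\subseteq\mathcal P(\cK)$ for all $\bm y'$ within distance $\zeta b$ of $\bm y$. In particular, $|\cD(\bm y)|\le3b$ for all $\bm y$.
\end{enumerate}
\end{lemma}

Part (c) says that an adversary can plant only a few symbols in a random block, and that these are determined by what it knows. The proof is in Appendix \ref{app:inner}.

The payload code solves our problem when Alice and Bob share a short secret key. It is constructed in Appendix \ref{app:keyed}.

\begin{lemma}\label{lem:keyed}
There is $\eta_0>0$ such that the following holds for every $\nu>0$ and all large $n$ that are a square times a suitable power of $4$. There is an explicit code that maps an $Rn$-bit message, a uniform key $K$ of at most $\nu n$ bits, and $(r_1+\Delta)n$ further random bits to $\bm P\in\bits^n$. For every message and every legal adversary that attacks $\bm P$ without being given $K$:
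\begin{enumerate}
\item[(a)] Its view is close to its view of a uniform string.
\item[(b)] W.h.p., the decoder with key $K$ recovers the message from every word within distance $\eta_0n$ of $\bm P+\bm e$.
\end{enumerate}
Encoding and decoding take time $n\,\mathrm{polylog}\,n$.
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

A randomized adversary is a mixture of deterministic ones, so we fix a deterministic adversary and a message. All constant block lengths will be powers of $4$. We assume that $n$ is a square times the largest of them. For other $n$, use only the first $(1-o(1))n$ positions, with slightly larger values of $p$, $r$ and $R$ and a slightly smaller $R'$.

\subsection{Code Construction}

\textit{Setup:} The constants are chosen in the following order.
\begin{enumerate}
\item Take $R_0$ from Lemma \ref{lem:outer}. Let $\delta=R_0/100$ and $\beta=2^{-6/\delta}$. Take an expander of degree $d$ with $\lambda=\Delta\sqrt\delta$.
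\item Let $b$ be large. Put $s=b^3$, $Q=b^4$, $N=n/s$, $k=\lfloor R_1b\rfloor$, $\ell=3bQ$ and $\eta=b^{-2}$. Then $\eta\le\min\{\eta_0,\Delta\}$ and $k\ge c_1\log\ell$. Let $\mathsf E$ be the code of Lemma \ref{lem:outer}.
\item Choose a field degree $\kappa\in[R_0kN/9,R_0kN/3]$, and let $\nu=R_0k/(18s)$, so that $2\nu n\le\kappa$. Apply Lemma \ref{lem:keyed} with this $\nu$. Apply Lemma \ref{lem:cert} with parameter $\delta'=\min\{\nu,\Delta/3\}$ and a block length $b'$.
\end{enumerate}

\textit{Regions and Sites:} Identify $[n]$ with $[N]\times[s]$, that is, with $N$ \textit{cells} of size $s$. \textit{Region} $i\in[N]$ is the map $(j,t)\mapsto(\pi_j(i),t)$ from $[d]\times[s]$ to $[n]$. It shares a cell with at most $d^2$ regions, itself included. The adversary's reads and flips pull back along this map to a triple $(\cS_i,\bm z_i,\bm e_i)$ on $[d]\times[s]$. A triple, and its region, is \textit{typical} if $|\cS_i|\le(r+2\Delta)ds$ and $|\bm e_i|\le(p+2\Delta)ds$.

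For each \textit{index} $\sigma\in[Q]$, we fix an inner code $(\bm X_\sigma,\cD_\sigma)$ of length $b$ and a \textit{pattern}, which is a $b$-tuple of points of $[d]\times[s]$ with distinct second coordinates. The image of pattern $\sigma$ in region $i$ is the \textit{site} $T_{i,\sigma}$, a tuple of $b$ distinct positions. Given a symbol $u$ and a triple, call $\sigma$ \textit{bad} if its pattern contains more than $r_1b$ reads, or more than $p_1b$ flips, or if its code is not safe for $u$ and the restriction of the triple to the pattern. We require:
\begin{enumerate}
\item[(P1)] All $Q$ codes have the properties in Lemma \ref{lem:inner}(a) and (c).
\item[(P2)] For every symbol and every typical triple, at most $\beta Q$ indices are bad.
\item[(P3)] Patterns with different indices share at most $8$ second coordinates, and at most a fraction $b^{-1/2}$ of such pairs share any.
\end{enumerate}
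Independent random codes and uniform patterns satisfy these with probability $1-o(1)$ as $b\to\infty$. This is clear for (P1). For (P2), a pattern consists of i.i.d.\ points conditioned on an event of probability at least $1/2$. So an index is bad with probability at most $4e^{-2\Delta^2b}+2^{-cb}\le\beta/2$. Hoeffding's bound $e^{-\beta^2Q/2}$ then beats the $2^{O(b^3)}$ choices of symbol and triple. For (P3), two patterns share $h$ second coordinates with probability at most $(b^2/s)^h=b^{-h}$. Use a union bound for $h=9$ and Markov's inequality for $h=1$.

Sites with the same index in different regions are disjoint, because the $\pi_j$ are permutations. So any two different sites share at most $8$ positions.

\textit{Encoding:} Alice proceeds as follows.
\begin{enumerate}
\item She draws $K$ and encodes the message into the payload $\bm P$ with Lemma \ref{lem:keyed}.
\item She cuts $\bm P$ into segments $\bm P^{(h)}$ of length $b'$ and draws independent certificates $J_h=J(\bm P^{(h)})$. Let $\bm J=(J_h)_h$.
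\item She pads $(K,\bm J)$ to an element of $\mathbb F_{2^\kappa}$ and draws uniform $\Theta_1,\Theta_2\in\mathbb F_{2^\kappa}$. She sets
$$\Theta=\big(\Theta_1,\ \Theta_2,\ \Theta_1\Theta_2+(K,\bm J)\big),\qquad(u_1,\dots,u_N)=\mathsf E(\Theta).$$
\item She draws independent uniform indices $\bm\sigma=(\sigma_1,\dots,\sigma_N)$. Region $i$ \textit{collides} if $T_{i,\sigma_i}$ meets $T_{i',\sigma_{i'}}$ for some $i'\ne i$. For each region that does not collide, she overwrites $\bm P$ on $T_{i,\sigma_i}$ with an independent \textit{control block} $\bm X_{\sigma_i}(u_i)$. The result is $\bm X$.
\end{enumerate}
At most $Nb=\eta n$ positions are overwritten.

For every value of $(K,\bm J)$, the string $\Theta$ is $2^{-\kappa}$-biased. Indeed, a linear function of $\Theta$ is a constant plus $\mathrm{Tr}(a_1\Theta_1+a_2\Theta_2+a_3\Theta_1\Theta_2)$. If $a_3=0$, it is constant or unbiased. If $a_3\ne0$, it is unbiased over $\Theta_1$ for all but one value of $\Theta_2$.

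\textit{Decoding:} Bob proceeds as follows.
\begin{enumerate}
\item He forms the lists $\mathcal L_i=\bigcup_{\sigma\in[Q]}\cD_\sigma(\bm Y_{T_{i,\sigma}})$, each of size at most $\ell$.
\item He finds all \textit{candidates} $\Theta'\in\mathbb F_{2^\kappa}^3$ whose encodings agree with at least $0.9N$ of the lists. From each he reads off $(K',\bm J')=\Theta_3'+\Theta_1'\Theta_2'$.
\item He gives each candidate a \textit{score}, the average over $h$ of $f_{J'_h}(\bm Y^{(h)})$.
\item He decodes $\bm Y$ with the payload decoder, using the key $K'$ of a candidate of highest score.
\end{enumerate}

\subsection{Secrecy Analysis}

We compare three experiments. $\mathsf H_0$ is the real one. In $\mathsf H_1$, the string $\Theta$ is replaced by an independent uniform string. In $\mathsf H_2$, both $\Theta$ and $\bm P$ are replaced by independent uniform strings. Call region $i$ \textit{spoiled} if it collides, or is not typical, or if $\sigma_i$ is bad for $u_i$ and $(\cS_i,\bm z_i,\bm e_i)$.

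\begin{lemma}\label{lem:hybrid}
For every legal adversary and every fixed set $I_0$ of at most $\delta N$ regions:
\begin{enumerate}
\item[(a)] The distributions of $(\bm Z,\bm\sigma,\Theta)$ in $\mathsf H_1$ and $\mathsf H_2$ are close.
\item[(b)] In $\mathsf H_2$, w.h.p.\ at most $4\delta N$ regions are spoiled.
\item[(c)] The distributions of $(\bm Z,K,\bm P,\bm J,(u_i)_{i\in I_0})$ in $\mathsf H_0$ and $\mathsf H_1$ are close.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $\mathsf H_1$, the variables $\bm\sigma$ and $\Theta$ and the control blocks are independent of $(K,\bm P)$. Once they are fixed, the adversary is a legal adversary against $\bm P$. Apply Lemma \ref{lem:keyed}(a).

(b) By (\ref{eq:samp}), at most $2\delta N$ regions are not typical. By (P3), a region collides with probability at most $d^2b^{-1/2}\le\delta/2$. Changing one index changes the number of colliding regions by at most $d^2$. So by McDiarmid's inequality, w.h.p.\ at most $\delta N$ regions collide.

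It remains to count the typical, non-colliding regions with a bad index. The difficulty is that $\bm Z$ depends on $\bm\sigma$. Fix $\Theta$, and flag each region with probability $2^{-cb}$. W.h.p.\ at most $\delta N/2$ regions are flagged. For each set $I\subseteq[N]$, consider a player who is told $\sigma_i$ for the flagged $i$, and who otherwise learns about $\bm\sigma$ only through tests of the form ``is $\sigma_i=\sigma$?''. The player runs the adversary and acts as follows.
\begin{itemize}
\item Before answering a query, it tests every $(i,\sigma)$ with $i\notin I$ whose site now contains more than $r_1b$ queried positions.
\item If the query lies in a site $T_{i,\sigma_i}$ with $i\notin I$ whose index it has learned, it answers as in Lemma \ref{lem:open}. Otherwise it answers with a fair coin.
\item At the end, it tests every bad index of every typical region.
\end{itemize}
On the event that $I$ is the set of colliding regions, this is exactly the simulation of $\mathsf H_2$ given by Lemma \ref{lem:open}. Off this event, undefined steps are resolved arbitrarily.

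In a region that ends up typical, every tested index is bad, so by (P2) at most $\beta Q$ indices are tested. Hence an unflagged typical region with a bad index has its index found within the first $\beta Q$ distinct tests on that region. For any player, the test results are distributed as if the $\varrho_i$-th distinct test on region $i$ were the positive one, where the $\varrho_i\in[Q]$ are independent and uniform. So the probability that $\delta N/2$ indices are found this early is at most $2^N\beta^{\delta N/2}=2^{-2N}$. A union bound over the $2^N$ sets $I$ proves (b).

(c) Given $(K,\bm P,\bm J,\bm\sigma,\Theta)$, the control blocks are independent and satisfy (\ref{eq:lower}). Answer queries to them by Lemma \ref{lem:open}, and all other queries from $\bm P$. The symbol $u_i$ is needed only when block $i$ is opened. Abort as soon as more than $5\delta N$ blocks are opened.

An opened block is flagged or lies in a spoiled region. Spoiling is determined by $(\bm Z,\bm\sigma,\Theta)$. So by (a) and (b), an abort is exponentially unlikely in $\mathsf H_1$. The aborting simulation, together with the output of $(u_i)_{i\in I_0}$, makes at most $6\delta kN\le0.54\kappa$ linear queries to $\Theta$. Given $(K,\bm P,\bm J,\bm\sigma)$, the string $\Theta$ is $2^{-\kappa}$-biased in $\mathsf H_0$ and uniform in $\mathsf H_1$. By Lemma \ref{lem:bias}, the outcomes of the aborting simulation in the two experiments are within distance $2^{-0.46\kappa}$. In particular, an abort is exponentially unlikely in $\mathsf H_0$ as well, and (c) follows.
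\end{proof}

By (a) and (c), for every message the view in $\mathsf H_0$ is within some $\epsilon_n=2^{-\Omega(n)}$ of the view in $\mathsf H_2$. The latter does not depend on the message. The view of a deterministic adversary takes at most $2^n$ values. So by continuity of entropy, for every message distribution,
\begin{equation}\label{eq:sem}
I(M;\bm Z)\le2\big(\epsilon_nn+H_2(\epsilon_n)\big)=2^{-\Omega(n)}.
\end{equation}

\subsection{Reliability Analysis}

Now let the adversary read at most $rn$ bits. We will use the following observation three times. For a small enough constant $\gamma>0$, fix any $\gamma n$ regions or any $\gamma n$ segments. The adversary that first runs the given one and then reads all of these is legal. Its view determines $\bm Z$, $\bm e$, and $\bm Y$ on these regions or segments. Hence Lemma \ref{lem:hybrid} supplies the closeness hypothesis of Lemma \ref{lem:transfer}.

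The view $\bm Z$ determines the subcube $\{\bm y:\bm y_\cS=\bm X_\cS+\bm e_\cS\}$. Let $\cK_{i,\sigma}$ be its projection on $T_{i,\sigma}$. Define the \textit{planted list}
$$\mathcal P_i\triangleq\bigcup_{\sigma\in[Q]}\mathcal P_\sigma(\cK_{i,\sigma}),$$
where $\mathcal P_\sigma$ is given by Lemma \ref{lem:inner}(c) for code $\sigma$. It has size at most $\ell$. Let $\mathcal F(\bm Z)$ be the set of all $\Theta'$ whose encodings agree with at least half of the planted lists. This set depends only on $\bm Z$, and by Lemma \ref{lem:outer} it has $N^{o(1)}$ elements.

\begin{lemma}\label{lem:lists}
In $\mathsf H_0$, w.h.p.\ $\Theta$ is a candidate and every other candidate lies in $\mathcal F(\bm Z)$.
\end{lemma}

\begin{proof}
Let $F_i=0$ if $u_i\in\mathcal L_i\subseteq\{u_i\}\cup\mathcal P_i$, and $F_i=1$ otherwise. Work in $\mathsf H_2$ and condition on $(\bm Z,\bm\sigma,\Theta)$. The unread bits outside the control blocks are independent fair coins. The control blocks are independent of them and of each other, and each is conditioned only on its own read bits.

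Consider an unspoiled region $i$. By safety, the site $T_{i,\sigma_i}$ decodes to $\{u_i\}$ except with probability $2^{-cb}$. Any other site $T_{i,\sigma}$ meets the control blocks in at most $8d^2\le\zeta b$ positions. So $\bm Y_{T_{i,\sigma}}$ is within distance $\zeta b$ of a uniform point of $\cK_{i,\sigma}$, and it decodes to a subset of $\mathcal P_i$ except with probability $2^{-cb}$. Thus $F_i=1$ with probability at most $Q2^{-cb}\le\delta$.

The $F_i$ are functions of at most $2N$ independent variables, namely the control blocks and the remaining unread bits of each cell. Each variable affects at most $d^2$ of the $F_i$. By McDiarmid's inequality and Lemma \ref{lem:hybrid}(b), $\sum_iF_i\le6\delta N$ w.h.p.\ in $\mathsf H_2$. Each $F_i$ is determined by $\bm Z$, $u_i$ and the bits of region $i$. So by Lemma \ref{lem:transfer}, $\sum_iF_i\le7\delta N\le0.07N$ w.h.p.\ in $\mathsf H_0$.

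In that case $\Theta$ is a candidate. The encoding of any other candidate misses at most $0.1N$ lists and agrees with $\mathsf E(\Theta)$ in at most $0.1N$ places. It therefore agrees with at least $0.73N$ planted lists.
\end{proof}

\begin{lemma}\label{lem:scores}
In $\mathsf H_0$, w.h.p.\ every element of $\mathcal F(\bm Z)$ has score at most $r+2\Delta$, and $\Theta$ has score at least $(a-2\Delta)^2-\Delta$.
\end{lemma}

\begin{proof}
Order $\mathcal F(\bm Z)$ lexicographically, and let $\bm J'$ be the certificate string of its $l$-th element, or the zero string if there is none. In $\mathsf H_2$, condition on $\bm Z$, $\bm\sigma$ and the control blocks. Then $\bm J'$ is fixed, and $\bm Y$ is uniform on a subcube with at most $(r+\eta)n$ fixed coordinates. The variables $f_{J'_h}(\bm Y^{(h)})$ are independent, and by Lemma \ref{lem:cert}(b) their average has mean at most $r+\eta+\delta'$. By Hoeffding's inequality, it is at most $r+\eta+2\delta'$ w.h.p. By Lemma \ref{lem:transfer}, it is at most $r+\eta+3\delta'\le r+2\Delta$ w.h.p.\ in $\mathsf H_0$. A union bound over the $N^{o(1)}$ values of $l$ proves the first claim.

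For the second claim, work in $\mathsf H_1$ and condition on $(\bm P,\bm Y)$. In this experiment $\bm Y$ does not depend on the coins used to draw $\bm J$. So the $J_h$ are still independent and distributed as $J(\bm P^{(h)})$. Also, $\cor(\bm P,\bm Y)\ge a-2\eta\ge a-2\Delta$. By Lemma \ref{lem:cert}(a) and the convexity of $t\mapsto t_+^2$, the average of the $f_{J_h}(\bm Y^{(h)})$ has mean at least $(a-2\Delta)^2-\delta'$. Apply Hoeffding's inequality, and then Lemma \ref{lem:transfer} to the variables $1-f_{J_h}(\bm Y^{(h)})$ in $\mathsf H_0$ and $\mathsf H_1$. The average is at least $(a-2\Delta)^2-3\delta'$ w.h.p.\ in $\mathsf H_0$.
\end{proof}

Since $r+3\Delta<(a-6\Delta)^2<(a-2\Delta)^2$, Lemmas \ref{lem:lists} and \ref{lem:scores} show that w.h.p.\ Bob selects the true key $K$.

Finally, the event in Lemma \ref{lem:keyed}(b) depends only on $(K,\bm P,\bm Z)$. It holds w.h.p.\ in $\mathsf H_1$, where the control blocks are independent of $(K,\bm P)$. By Lemma \ref{lem:hybrid}(c), it holds w.h.p.\ in $\mathsf H_0$. As $\bm Y$ is within distance $\eta n\le\eta_0n$ of $\bm P+\bm e$, Bob recovers the message w.h.p.

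\subsection{Combining Secrecy and Reliability Analysis}

The first claim of Theorem \ref{thm:main} follows from (\ref{eq:sem}) and the previous subsection.

Alice uses $(r+4\Delta)n$ random bits for the inner codes of the payload. The key $K$, the certificates, $\Theta_1$, $\Theta_2$, $\bm\sigma$ and the control blocks need at most $2\nu n+2\kappa+N\log Q+2Nb=O(n/b^2)$ more. For large $b$, the total is below $R'n$ by (\ref{eq:params}).

The inner codes, patterns and certificates are finite objects that do not depend on $n$, and all other components are explicit. Bob forms his lists in linear time and finds the $N^{o(1)}$ candidates in time $O(n^{1+\tau})$. He scores each candidate, and decodes the payload, in time $n\,\mathrm{polylog}\,n$. Encoding also takes time $O(n^{1+\tau})$. This completes the proof.

\section{Conclusion}

For all $r<(1-2p)^2$, explicit codes that run in time $O(n^{1+\tau})$ approach the SS capacity of the binary AWTC II at the least possible key rate, even against adaptive readers. The constants in the construction are very large, and we make no claim that it is practical. We leave open the best message rate when $R'<r$, and the extension to erasures and to larger alphabets.

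\appendices

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

By (\ref{eq:params}), we can choose $\theta\in(0,1)$ with $R_1+r_1\phi(\theta)<\phi((1-2p_1)\theta)$. Put $q=(1-\theta)/2$ and $\bar p=(1-(1-2p_1)\theta)/2$. Choose $\xi\in(0,\Delta/2)$ and $\zeta>0$ such that $\bar p+3\zeta<1/2$ and
$$R_1+r_1\phi(\theta)+2\xi\le1-H_2(\bar p+3\zeta).$$
Let $w_1$ range over $(r_1\phi(\theta)+\xi)b$ bits and $w_2$ over $(r_1H_2(q)+\xi)b$ bits. The total is $(r_1+2\xi)b$ bits. Draw independent uniform \textit{centers} $\bm v(u,w_1)$, and independent vectors $\bm n(u,w_1,w_2)$ with i.i.d.\ Bernoulli$(q)$ entries. The encoder picks $(w_1,w_2)$ uniformly and outputs $\bm v(u,w_1)+\bm n(u,w_1,w_2)$. Let $\cD(\bm y)$ be the set of symbols that have a center within distance $(\bar p+2\zeta)b$ of $\bm y$. For every $\bm y$,
\begin{equation}\label{eq:ball}
\E\,\#\{\text{centers within distance }(\bar p+3\zeta)b\text{ of }\bm y\}\le2^{-\xi b}.
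\end{equation}
The constant $c$ is chosen small enough for the three estimates below.

(a) This is a one-sided, pointwise form of soft covering \cite{GCP}. By marginalization we may assume $|\cS|=h\triangleq\lfloor r_1b\rfloor$. Fix $u$, $\cS$ and $\bm z$. For a center $\bm v$ with $d_H(\bm v_\cS,\bm z)=t$, let $G(\bm v)=q^t(1-q)^{h-t}$ if $|t-qh|\le\xi'h$, and $G(\bm v)=0$ otherwise. Here $\xi'>0$ is so small that $G\le2^{-hH_2(q)+\xi b/2}$. We have $\E G=(1-2^{-\Omega(b)})2^{-h}$.

The sum $\sum_{w_1}G(\bm v(u,w_1))$ has independent terms, and its mean is at least $2^{\xi b/2-1}$ times the bound on a single term. By a Chernoff bound, it is at least $1-2^{-\Omega(b)}$ times its mean, except with probability $\exp(-2^{\Omega(b)})$. Given such centers, the number of pairs $(w_1,w_2)$ whose output equals $\bm z$ on $\cS$ is a sum of independent indicators. Its mean is at least $(1-2^{-\Omega(b)})2^{(r_1+2\xi)b-h}$. A second Chernoff bound, and a union bound over the $2^{O(b)}$ triples $(u,\cS,\bm z)$, give (a). The failure probability is $\exp(-2^{\Omega(b)})$.

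(b) Fix $(w_1,w_2)$ and consider the randomness of the code. Since $\bm v=\bm v(u,w_1)$ is uniform, the output $\bm X=\bm v+\bm n$ is uniform and independent of $\bm n$ and of the other centers. Call the outcome a failure if $|\bm n+\bm e|>(\bar p+\zeta)b$, or if another center is within distance $(\bar p+3\zeta)b$ of $\bm X+\bm e$. Without a failure, $\cD(\bm y')=\{u\}$ for all $\bm y'$ within distance $\zeta b$ of $\bm X+\bm e$. The mean of $|\bm n+\bm e|$ is at most $\bar pb$. So Hoeffding's inequality and (\ref{eq:ball}) give
$$\E_{\text{code}}\Big[2^{|\cS|}\,\Prob_{w_1,w_2}(\bm X_\cS=\bm z\text{ and failure})\Big]\le e^{-2\zeta^2b}+2^{-\xi b}.$$
Now (b) follows from Markov's inequality and the lower bound on $\Prob(\bm X_\cS=\bm z)$ in (a).

(c) Fix $\cK$. For each center $\bm v$, let $x_{\bm v}$ be the fraction of $\cK$ within distance $(\bar p+3\zeta)b$ of $\bm v$. The variables $y_{\bm v}=\min\{1,2^{\xi b}x_{\bm v}\}$ are independent, and by (\ref{eq:ball}) their sum has mean at most $1$. Hence the sum exceeds $3b$ with probability at most $e^{e-1-3b}$. This survives a union bound over the $3^b$ subcubes. Let $\mathcal P(\cK)$ consist of the symbols that have a center with $y_{\bm v}=1$. There are at most $3b$ of them, and the $x_{\bm v}$ of all other centers sum to at most $3b2^{-\xi b}\le2^{-cb}$. The last claim of (c) is the case where $\cK$ is a single point.

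\section{Proof of Lemma \ref{lem:keyed}}\label{app:keyed}

The symbols $\delta,\lambda,d,b,N,Q$ and $\kappa$ are local to this appendix.

\textit{Setup:} Take $\delta_0$ from Lemma \ref{lem:spi}, and let $\eta_0=\zeta\delta_0/2$. Given $\nu$, let $\delta=\min\{\delta_0/10,\nu/100\}$, and take an expander with $\lambda=\delta\Delta/2$. Let $b$ be a large power of $4$, and put $N=n/b$. Repeat each of the $d$ permutations $b/d$ times to get $(\pi_j)_{j\in\mathbb Z_b}$.

Fix $Q=b^4$ inner codes that satisfy Lemma \ref{lem:inner}(a), such that for every tuple as in Lemma \ref{lem:inner}(b) at most $\delta Q/2$ of them are unsafe. Independent random codes have this property, by Hoeffding's inequality and a union bound over the $2^{O(b)}$ tuples.

The key $K$ consists of shifts $\bm h\in\mathbb Z_b^N$, indices $\bm\sigma\in[Q]^N$, and $\alpha_1,\alpha_2\in\mathbb F_{2^\kappa}$, where $\kappa\in[4\delta n,12\delta n]$. Its length is at most $5N\log b+24\delta n\le\nu n$. The \textit{mask} $\bm G$ consists of the first $n$ bits of $(\alpha_1,\alpha_1\alpha_2,\alpha_1\alpha_2^2,\dots)$. As in \cite{AGHP}, it is $n2^{-\kappa}$-biased. Indeed, a nonzero linear function of it equals $\mathrm{Tr}(\alpha_1f(\alpha_2))$ for a nonzero polynomial $f$ of degree less than $n$.

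\textit{Encoding/Decoding:} Identify $[n]$ with $[N]\times\mathbb Z_b$. Partition it into the blocks
$$B_i=\big((\pi_j(i),\,j+h_{\pi_j(i)})\big)_{j\in\mathbb Z_b},\qquad i\in[N].$$
Encode the message with Lemma \ref{lem:spi}, and cut the result into $N$ symbols $u_i$. Write an independent encoding $\bm X_{\sigma_i}(u_i)$ on each $B_i$, and add $\bm G$ to obtain $\bm P$. The decoder removes $\bm G$, takes for each block an element of its decoded set (or an arbitrary symbol if the set is empty), and runs the outer decoder. The running time is $n\,\mathrm{polylog}\,n$.

\textit{Sampling:} Fix a set $\mathcal T\subseteq[n]$ of density $\bar x$. We claim that, w.h.p.\ over $\bm h$, the density $D_i$ of $\mathcal T$ in $B_i$ exceeds $\bar x+2\Delta$ for at most $\delta N$ blocks. Let $x_v$ be the density of $\mathcal T$ in $\{v\}\times\mathbb Z_b$. Then $\E D_i=(Ax)_i$ and $\mathrm{Var}\,D_i\le\sum_vA_{iv}^2\le\lambda^2+1/N$. Hence $\E\sum_i(D_i-\bar x)^2\le2\lambda^2N+1$, and so $\E\sum_i|D_i-\bar x|\le2\lambda N$. Changing one shift changes $\sum_i|D_i-\bar x|$ by at most $1$. By McDiarmid's inequality, this sum is at most $3\lambda N$ w.h.p., which proves the claim.

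\textit{Proof of (a):} We may assume that the adversary is deterministic. Given $K$, the masked blocks are independent and satisfy (\ref{eq:lower}). Answer queries by Lemma \ref{lem:open}, and abort as soon as more than $2\delta N$ blocks are opened. This simulation reads at most $2\delta n$ bits of $\bm G$. By Lemma \ref{lem:bias}, replacing $\bm G$ by a uniform string changes its outcome, jointly with $(\bm h,\bm\sigma)$, by at most $n2^{-2\delta n}$.

With a uniform mask, $\bm P$ is uniform and independent of $\bm h$, so $\cS$ and $\bm e$ are independent of $\bm h$. By the sampling claim, w.h.p.\ at most $\delta N$ blocks have more than $r_1b$ reads, and at most $\delta N$ have more than $p_1b$ flips. Also, w.h.p.\ at most $\delta N$ blocks are flagged. So an abort is exponentially unlikely with the uniform mask, and therefore with the real one. This proves (a). It also shows that, with the real mask, w.h.p.\ at most $2\delta N$ blocks are opened and at most $\delta N$ have more than $p_1b$ flips.

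\textit{Proof of (b):} In the simulation with the real mask, condition on $\bm h$, $\bm G$, the flags, the view, and the indices of the opened blocks. The other indices have not been consulted, so they are still independent and uniform. For each unopened block, the symbol, the unmasked read bits and the flips are now fixed. If the block has at most $p_1b$ flips, its code is unsafe for these with probability at most $\delta/2$. Hence w.h.p.\ all but $4\delta N$ blocks have at most $r_1b$ reads, at most $p_1b$ flips and a safe code.

This last statement concerns only $(K,\bm Z)$, so it holds in the real experiment. There, given $(K,\bm Z)$, the blocks are independent, and each is conditioned only on its own read bits. By safety, w.h.p.\ all but $5\delta N\le\delta_0N/2$ blocks decode correctly under any $\zeta b$ further changes. A word within distance $\eta_0n$ of $\bm P+\bm e$ has more than $\zeta b$ further changes in at most $\delta_0N/2$ blocks. So at most a fraction $\delta_0$ of the outer codeword is wrong, and the outer decoder recovers the message.

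\begin{thebibliography}{99}
\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, 1984.
\bibitem{WS} P.~Wang and R.~Safavi-Naini, ``A model for adversarial wiretap channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Wang} C.~Wang, ``On the capacity of the binary adversarial wiretap channel,'' in \emph{Proc. Allerton}, 2016, arXiv:1605.01330.
\bibitem{OU} O.~Ozel and S.~Ulukus, ``Wiretap channels: Implications of the more capable condition and cyclic shift symmetry,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Ruz} E.~Ruzomberka, H.~Nikbakht, C.~G. Brinton, D.~J. Love and H.~V. Poor, ``Derandomizing codes for the binary adversarial wiretap channel of type II,'' 2023, arXiv:2307.04222.
\bibitem{RuzJ} E.~Ruzomberka, H.~Nikbakht, C.~G. Brinton, D.~J. Love and H.~V. Poor, ``Derandomizing codes for the adversarial wiretap channel of type II,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~6, pp. 4686--4707, 2025.
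\bibitem{GS} V.~Guruswami and A.~Smith, ``Optimal rate code constructions for computationally simple channels,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{BTV} M.~Bellare, S.~Tessaro and A.~Vardy, ``A cryptographic treatment of the wiretap channel,'' 2012, arXiv:1201.2205.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{GCP} Z.~Goldfeld, P.~Cuff and H.~H. Permuter, ``Semantic-security capacity for wiretap channels of type II,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{DJL} B.~K. Dey, S.~Jaggi and M.~Langberg, ``Sufficiently myopic adversaries are blind,'' arXiv:1610.01287.
\bibitem{RuzF} E.~Ruzomberka, H.~Nikbakht, C.~G. Brinton and H.~V. Poor, ``On pseudolinear codes for correcting adversarial errors,'' in \emph{Proc. FOCS}, 2023.
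\bibitem{RWL} E.~Ruzomberka, C.-C. Wang and D.~J. Love, ``Channel capacity for adversaries with computationally bounded observations,'' arXiv:2202.02905.
\bibitem{WO} S.~Watanabe and Y.~Oohama, ``Broadcast channels with confidential messages by randomness constrained stochastic encoder,'' arXiv:1201.6468.
\bibitem{BK} M.~R. Bloch and J.~Kliewer, ``On secure communication with constrained randomization,'' arXiv:1202.5529.
\bibitem{CDS} M.~Cheraghchi, F.~Didier and A.~Shokrollahi, ``Invertible extractors and wiretap protocols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Chou} R.~A. Chou, ``Explicit wiretap channel codes via source coding, universal hashing, and distribution approximation, when the channels' statistics are uncertain,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~18, 2022.
\bibitem{Lin} F.~Lin, M.~Cheraghchi, V.~Guruswami, R.~Safavi-Naini and H.~Wang, ``Secret sharing with binary shares,'' arXiv:1808.02974.
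\bibitem{Ahl} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
\bibitem{BKK} J.~Bourgain, J.~Kahn and G.~Kalai, ``Influential coalitions for Boolean functions,'' arXiv:1409.3033.
\bibitem{GG} O.~Gabber and Z.~Galil, ``Explicit constructions of linear-sized superconcentrators,'' \emph{J. Comput. Syst. Sci.}, vol.~22, 1981.
\bibitem{Spi} D.~A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{GI} V.~Guruswami and P.~Indyk, ``Linear-time encodable/decodable codes with near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{HRW} B.~Hemenway, N.~Ron-Zewi and M.~Wootters, ``Local list recovery of high-rate tensor codes \& applications,'' in \emph{Proc. FOCS}, 2017, arXiv:1706.03383.
\bibitem{KRRSS} S.~Kopparty, N.~Resch, N.~Ron-Zewi, S.~Saraf and S.~Silas, ``On list recovery of high-rate tensor codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, pp. 296--316, 2021.
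\bibitem{ABNNR} N.~Alon, J.~Bruck, J.~Naor, M.~Naor and R.~M. Roth, ``Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{GI01} V.~Guruswami and P.~Indyk, ``Expander-based constructions of efficiently decodable codes,'' in \emph{Proc. FOCS}, 2001.
\bibitem{LM} D.~Lanzenberger and U.~Maurer, ``Coupling of random systems,'' in \emph{Proc. TCC}, 2020.
\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, vol.~3, 1992.
\end{thebibliography}

\end{document}
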